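# CONTINUOUS EXTENSION OF QUASIMONOTONE OPERATORS FROM THE FEASIBLE SET OF A VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng-type methods for quasimonotone variational inequalities commonly assume that the cost operator is uniformly continuous and quasimonotone on the whole space, although the problem involves only its values on the feasible set $C$. We ask when this can be arranged by redefining the operator outside $C$. For a compact convex set $C\subset\mathbb R^N$ with nonempty interior, we prove that every continuous quasimonotone operator on $C$ has a uniformly continuous quasimonotone extension if and only if $C$ is strictly convex. The operator need not have a potential, and its zeros are unrestricted. For a ball in a 2-uniformly convex, uniformly smooth Banach space, we give an explicit uniformly continuous quasimonotone extension of every Lipschitz quasimonotone operator that is bounded away from zero on the sphere. In Hilbert spaces this extension is $1/2$-Hölder, and the exponent is optimal in dimension at least three.

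**Keywords.** Extension of operators; Non-Lipschitz operators; Quasimonotone variational inequalities; Strict convexity.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle x-x^*,Ax^*\rangle\ge0\qquad\forall x\in C.$$
Following [1], an operator $A$ is called

(i) *pseudomonotone* on a set $S$ if $\langle y-x,Ax\rangle\ge0\Rightarrow\langle y-x,Ay\rangle\ge0$ for all $x,y\in S$;

(ii) *quasimonotone* on $S$ if $\min\{\langle y-x,Ax\rangle,\langle x-y,Ay\rangle\}\le0$ for all $x,y\in S$.

Quasimonotonicity is preserved under multiplication by a nonnegative scalar function.

Tseng's method [2] evaluates $A$ outside $C$, and its analyses for quasimonotone problems impose hypotheses there. Liu and Yang [3] assume that $A$ is Lipschitz and quasimonotone on a whole Hilbert space. Mewomo, Alakoya, Yao and Akinyemi [4] work in a 2-uniformly convex, uniformly smooth Banach space and assume that $A$ is uniformly continuous and quasimonotone on $E$. Wang, Liu and Yang [5] make the same two assumptions in Hilbert spaces.

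**Remark 1.1.** The proof of [4, Lemma 4.6] applies quasimonotonicity at perturbed points that need not lie in $C$. Yet natural examples are quasimonotone only on $C$. In [4, Example 5.4], $Ax=(4-\|x\|)x$ and $C$ is the ball of radius $3$ in $\ell_2$. For a unit vector $e$, the pair $e,5e$ violates (ii).

*Question. For which sets $C$ does every uniformly continuous quasimonotone operator on $C$ extend to such an operator on the whole space? Can a Lipschitz operator be kept Lipschitz?*

Without continuity, extension by zero answers the question. Maximal set-valued extensions have been studied for monotone operators [6] and quasimonotone operators [7, 8], and differentiable extensions have been studied for convex functions [9, 10].

The closest work is that of De Bernardi and Veselý [11, 12, 13] on quasiconvex *functions*. They proved that uniformly continuous quasiconvex functions on a uniformly rotund body have uniformly continuous quasiconvex extensions. They also proved that continuous quasiconvex extension can fail on a body that is not locally uniformly rotund. These results do not give extensions of operators. A continuous extension of a potential need not have a continuous gradient. Moreover, a quasimonotone operator need not have level sets at all: the planes orthogonal to the monotone field $(-x_2,x_1,1)$ are tangent to no surface. To our knowledge, the question above has not been studied.

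We prove the following.

- If $C\subset\mathbb R^N$ is compact and convex with nonempty interior, then all continuous quasimonotone operators on $C$ extend if and only if $C$ is strictly convex (Theorem 4.1 and Corollary 5.1).
- On a ball in the Banach spaces of [4], Lipschitz quasimonotone operators bounded away from zero on the sphere extend by an explicit formula (Theorem 4.2).
- In Hilbert spaces of dimension at least three, the best Hölder exponent that can be guaranteed for the latter extensions is $1/2$. On a polytope of dimension at least three, even a Lipschitz monotone operator without zeros may have no continuous quasimonotone extension (Example 5.2).

Section 2 collects the tools, Section 3 presents the construction, and Section 4 proves the extension theorems. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. PRELIMINARIES

In $\mathbb R^N$ we use the Euclidean norm $|\cdot|$. We write $B(c,r)$ and $\bar B(c,r)$ for open and closed balls, $N_C(x)$ for the normal cone, and $a_+=\max\{a,0\}$. A *body* is a compact convex set with nonempty interior. It is *strictly convex* if its boundary contains no segment.

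Let $C$ be a strictly convex body. By compactness, for each $r>0$ there is $\rho(r)\in(0,1]$ such that
$$\bar B\big(\tfrac{x+y}2,\rho(r)\big)\subset C\qquad\text{if }x,y\in C,\ |x-y|\ge r.\tag{2.1}$$
Consequently,
$$\langle m,y-x\rangle\le-2\rho(r)|m|\qquad\text{if }m\in N_C(x),\ y\in C,\ |x-y|\ge r.\tag{2.2}$$

**Lemma 2.1.** *Let $C\supset\bar B(0,1)$ be a strictly convex body, $c\in\partial C$ and $r>0$. There is a concave 1-Lipschitz function $\chi_{c,r}$ on $\mathbb R^N$ with $0\le\chi_{c,r}\le1$ on $C$, $\chi_{c,r}(c)>0$, and $\chi_{c,r}=0$ on $\partial C\setminus B(c,r)$.*

*Proof.* Take one minus the gauge of $\operatorname{conv}(C\cup\bar B(c,\rho(r)))$. By (2.2), a hyperplane supporting $C$ at a point outside $B(c,r)$ also supports this hull. The other properties are immediate. ∎

**Lemma 2.2** (Kakutani [14]). *A set-valued self-map of a nonempty compact convex subset of $\mathbb R^N$, with closed graph and nonempty convex values, has a fixed point.*

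Now let $E$ be 2-uniformly convex and uniformly smooth, with duality mapping $J$. Then $J$ is uniformly continuous on bounded sets, and $\|y\|^2-2\langle y,Jx\rangle+\|x\|^2\ge\|x-y\|^2/c$ for some $c\ge1$; see [4, Remark 2.1 and Lemma 2.5]. With $\kappa=1/(2c)$, this gives
$$\langle x-y,Jx\rangle\ge\kappa\|x-y\|^2\qquad\text{if }\|y\|\le\|x\|=1.\tag{2.3}$$
By uniform convexity, (2.1) also holds for the unit ball of $E$.

The next lemma is a quantitative form of the first-order criterion for quasimonotonicity in [15].

**Lemma 2.3.** *Let $u$ be quasimonotone on the unit ball $C$ of $E$. Suppose that $u$ is $L$-Lipschitz and $\|u\|=1$ on a neighborhood in $C$ of a segment $[x,x+v]\subset C$, where $L\|v\|\le1$. Put $\psi(t)=\langle v,u(x+tv)\rangle$. Then*
$$\psi(0)-\psi(1)\le20L\|v\|\max\{\psi(1),-\psi(0)\}.$$

*Proof.* Let $v\ne0$ and $0<t<1$. The point $y=x+tv$ is interior to $C$. Choose a unit vector $e$ with $\langle e,u(y)\rangle=1$, and put $y_h=y+h(v-\psi(t)e)+h^3e$ for small $h>0$. Since $\langle y_h-y,u(y)\rangle=h^3>0$, quasimonotonicity gives $\langle y_h-y,u(y_h)\rangle\ge0$. Hence
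$$\langle v-\psi(t)e,u(y_h)-u(y)\rangle\ge-o(h).$$
Also $\|u(y_h)-u(y)\|\le2Lh\|v\|+o(h)$ and $\|u(y+hv)-u(y_h)\|\le Lh|\psi(t)|+o(h)$. Thus $\psi'\ge-\ell|\psi|$ almost everywhere, where $\ell=3L\|v\|\le3$.

It follows that $\psi(1)\ge e^{-\ell}\psi(0)$ if $\psi(0)\ge0$, and $\psi(1)\ge e^{\ell}\psi(0)$ otherwise. The claim follows from $e^\ell-1\le20L\|v\|$. ∎

## 3. MAIN RESULTS

The first extension theorem uses the following hypotheses.

**Assumption A.**

- (A1) $C\subset\mathbb R^N$ is a strictly convex body.
- (A2) $A:C\to\mathbb R^N$ is continuous and quasimonotone.

After a translation and a dilation, we may assume that $\bar B(0,1)\subset C$. Let $Z=\{x\in C:Ax=0\}$ and $U=C\setminus Z$. Put $u=A/|A|$ on $U$ and $u=0$ on $Z$.

**Construction 3.1.**

**Step 1.** Fix a countable dense set $Q$ of unit vectors. For $v\in Q$ and $c\in\partial C$ with $\langle Ac,v\rangle<0$, choose $r>0$ such that $\langle Ay,v\rangle<0$ on $C\cap\bar B(c,3r)$. For each $v$, countably many of the open sets $\{\chi_{c,r}>0\}$ cover $\{x\in\partial C:\langle Ax,v\rangle<0\}$.

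List all the selected triples as $(c_j,r_j,v_j)$, $j=1,2,\dots$. The list is empty if $A=0$ on $\partial C$. Put $\chi_j=\chi_{c_j,r_j}$. Choose continuous functions $\theta_j:\mathbb R^N\to[0,1]$ equal to $1$ on $B(c_j,2r_j)$ and to $0$ outside $B(c_j,3r_j)$.

**Step 2.** Choose $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ such that $\langle u,v_j\rangle\le-\varepsilon_j$ on $C\cap\bar B(c_j,3r_j)$. Put $\rho_j=\rho(r_j)$ and $\eta_j=\varepsilon_j\rho_j/3$. By uniform continuity of $u$ on that set, there is $a_j\in(0,1)$ such that
$$\langle u(x'),x-x'\rangle>\eta_j\ \Longrightarrow\ \langle u(y),x-y\rangle>0\tag{3.1}$$
whenever $x,x',y\in C$, $x'\in B(c_j,r_j)$ and $|y-x'|\le a_j\operatorname{diam}C$. Set
$$\gamma_j=\min\{\eta_j,a_j\rho_j/2\},\qquad\delta_j=2^{-j-2}\min_{i\le j}\gamma_i,\qquad w_j=\delta_jv_j.$$
Then
$$\sum_{j\ge i}\delta_j\le\gamma_i/4\le\varepsilon_i/12\qquad\text{for every }i.\tag{3.2}$$

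**Step 3.** Call $(x,t)$ *admissible* if $x\in C$ and $0\le t_j\le\theta_j(x)\chi_j(x)$ for all $j$. Put $p(x,t)=x+\sum_jt_jw_j$.

A *frame over $z\in\mathbb R^N$ with direction $\zeta$* consists of an admissible pair $(x,t)$, numbers $\tau,\mu\ge0$, a unit vector $\zeta$ and a vector $m\in N_C(x)$ such that:

- (F1) $z=p(x,t)+\tau\zeta$;
- (F2) $t_j\langle\zeta,w_j\rangle=\theta_j(x)\chi_j(x)\langle\zeta,w_j\rangle_+$ for all $j$;
- (F3) $\xi:=\mu u(x)+m$ is a supergradient at $x$ of the concave function
$$\Phi(y)=\langle\zeta,y\rangle+\sum_j\theta_j(x)\langle\zeta,w_j\rangle_+\,\chi_j(y);$$
- (F4) $\tau\mu=0$.

**Step 4.** If $x_*\in U$ solves the VIP, then $x_*\in\partial C$, and (2.2) gives $\langle u(x_*),x-x_*\rangle>0$ for all $x\in C\setminus\{x_*\}$. By quasimonotonicity there is at most one such point. Put
$$\Omega=\Big\{x_*+\sum_jt_jw_j:\ 0\le t_j\le\chi_j(x_*)\Big\},$$
and put $\Omega=\emptyset$ if there is no such point.

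**Remark 3.1.** Outside $Z\cup\Omega$, the extension will point in the direction of a frame. The motivation comes from the case where $A$ has a quasiconvex potential. Each sublevel set is enlarged by infinitely many short segments that point downhill, and their dense directions remove all corners. The concavity of the $\chi_j$ reflects the classical fact that relations with convex graph preserve convex sets [16]. Frames describe this operation on individual half-spaces, so that no potential is needed.

The second extension theorem uses the following hypotheses.

**Assumption B.**

- (B1) $C$ is the closed unit ball of a 2-uniformly convex, uniformly smooth Banach space $E$.
- (B2) $A:C\to E^*$ is Lipschitz and quasimonotone, and $\inf_{\|x\|=1}\|Ax\|>0$.

Here the extension is
$$\widetilde Az=\Big(1-\frac d{d_0}\Big)_+\big(Ax+K\sqrt d\,\|Ax\|\,Jx\big),\qquad d=(\|z\|-1)_+,\quad x=\frac z{1+d},\tag{3.3}$$
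with suitable constants $K,d_0>0$. Adding a steep convex term outside the set is a familiar device in the extension of convex functions; compare [10].

## 4. ANALYSIS OF THE EXTENSIONS

Assumption A is in force in Lemmas 4.1–4.6.

**Lemma 4.1.** *Let $x\in\partial C\cap U$ and let $(x,t)$ be admissible. At most one unit vector $\zeta$ satisfies*
$$t_j\langle\zeta,w_j\rangle=\chi_j(x)\langle\zeta,w_j\rangle_+\qquad\text{for all }j\text{ with }\chi_j(x)>0.$$

*Proof.* Suppose that $\zeta\ne\zeta'$ both do. The set $\{v:\langle\zeta,v\rangle\langle\zeta',v\rangle<0\}$ is an open symmetric cone containing $\zeta-\zeta'$. It therefore contains some $v\in Q$ with $\langle Ax,v\rangle<0$. By Step 1, $v=v_j$ for some $j$ with $\chi_j(x)>0$. One of the two equations then forces $t_j=\chi_j(x)$, and the other forces $t_j=0$. ∎

Call an index $j$ *active* for a frame if $\theta_j(x)>0$ and $\langle\zeta,v_j\rangle\ge0$.

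**Lemma 4.2.** *Every frame has the following properties.*

1. *$|\xi-\zeta|\le1/12$. This does not use (F4).*
2. *If $i$ is active, then $|m|\ge\varepsilon_i\max\{1,\mu\}/3$.*
3. *If $t_j>0$, then $j$ is active and $x\in\partial C\cap B(c_j,r_j)$.*
4. *If $m=0$, then $z=x$, $t=0$ and $\zeta=u(x)$.*

*Proof.* If no index is active, then $\xi=\zeta$. Otherwise, let $k$ be the first active index. By (3.2), the function $\Phi-\langle\zeta,\cdot\rangle$ is $\varepsilon_k/12$-Lipschitz, so $|\xi-\zeta|\le\varepsilon_k/12$. This proves (1). Moreover,
$$0\le\langle\zeta,v_k\rangle\le-\mu\varepsilon_k+|m|+\varepsilon_k/12.$$
For $\mu\ge1/2$ this gives (2), since $\varepsilon_k\ge\varepsilon_i$. For $\mu<1/2$, use $|m|\ge|\xi|-\mu\ge5/12$.

If $t_j>0$, then $j$ is active by (F2). Hence $m\ne0$ and $x\in\partial C$. Since $\chi_j(x)>0$, (3) follows.

If $m=0$, then no index is active. Thus $t=0$ and $\zeta=\mu u(x)$, so $\mu=1$ and $\tau=0$. ∎

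**Lemma 4.3.** *Consider a frame, and write $p=p(x,t)$.*

1. *For every admissible pair $(x',t')$, with $p'=p(x',t')$,*
$$\langle\zeta,p'-p\rangle\le\langle\xi,x'-x\rangle+\sum_{j:\,t'_j>0,\ \theta_j(x)<1}\delta_j-S,\tag{4.1}$$
*where*
$$S=\sum_{j:\,\theta_j(x)=1}\big(\chi_j(x')\langle\zeta,w_j\rangle_+-t'_j\langle\zeta,w_j\rangle\big)$$
*is a sum of nonnegative terms.*
2. *If $x'\in C\cap B(c_i,r_i)$, $|x-x'|\ge r_i$ and $\langle u(x'),x-x'\rangle>\eta_i$, then $\langle\xi,x'-x\rangle\le-\gamma_i$.*

*Proof.* By (F2),
$$\langle\zeta,p'-p\rangle=\Phi(x')-\Phi(x)+\sum_j\big(t'_j\langle\zeta,w_j\rangle-\theta_j(x)\chi_j(x')\langle\zeta,w_j\rangle_+\big).$$
Now (F3) gives (1).

For (2), put $q=(x+x')/2+\rho_i\xi/|\xi|$, which belongs to $C$ by (2.1). Let $y=x'+a_i(q-x')$. By (3.1) and quasimonotonicity, $\langle u(x),y-x\rangle\le0$. Also $\langle m,y-x\rangle\le0$. Hence
$$0\ge\langle\xi,y-x\rangle=(1-a_i/2)\langle\xi,x'-x\rangle+a_i\rho_i|\xi|.$$
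Since $|\xi|\ge1/2$, this proves (2). ∎

**Lemma 4.4.** *Any two frames, over $z$ and $z'$, satisfy*
$$\min\{\langle\zeta,z'-z\rangle,\langle\zeta',z-z'\rangle\}\le0.\tag{4.2}$$
*If $z=z'\notin Z$, then $\zeta=\zeta'$. Over each $z\in U$ there is a frame, and its direction is $u(z)$.*

*Proof.* Primes refer to the second frame. Call $j$ *remote* if $t'_j>0$ and $\theta_j(x)<1$, or if $t_j>0$ and $\theta_j(x')<1$. By Lemma 4.2(3), a remote index satisfies $|x-x'|\ge r_j$.

**CASE 1: Some index is remote.** Let $i$ be the first one. By (3.2), the sum of the $\delta_j$ in (4.1) is at most $\gamma_i/4$, for either order of the frames.

Suppose first that $\tau\ge\tau'$ and $\tau>0$. Then $\xi=m$, and (2.2) gives $\langle\xi,x'-x\rangle\le-\gamma_i$. Hence
$$\langle\zeta,z'-z\rangle\le\langle\zeta,p'-p\rangle<0.$$
The case $\tau'>\tau$ is symmetric.

Now suppose that $\tau=\tau'=0$. By symmetry, assume that $t'_i>0$. If $\langle u(x'),x-x'\rangle>\eta_i$, then Lemma 4.3(2) gives $\langle\xi,x'-x\rangle\le-\gamma_i$. Otherwise, Lemma 4.2(2) and (2.2) give
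$$\langle\xi',x-x'\rangle\le\mu'\eta_i-2\eta_i\max\{1,\mu'\}\le-\gamma_i.$$
Thus (4.1) shows that (4.2) holds strictly. In particular, $z\ne z'$ throughout Case 1.

**CASE 2: No index is remote.** Order the frames so that $\tau\ge\tau'$ and $\mu\langle u(x),x'-x\rangle\le0$. This is possible by (F4) if $\max\{\tau,\tau'\}>0$, and by quasimonotonicity otherwise. Then
$$\langle\zeta,z'-z\rangle\le\mu\langle u(x),x'-x\rangle+\langle m,x'-x\rangle-S-\big(\tau-\tau'\langle\zeta,\zeta'\rangle\big).\tag{4.3}$$
All four terms on the right are nonpositive. This proves (4.2).

Suppose that $z=z'\notin C$. Then all four terms in (4.3) vanish. Lemma 4.2(4) gives $m\ne0$, so $x'=x\in\partial C$ by (2.2). If $\tau>0$, the last term gives $\zeta=\zeta'$. If $\tau=0$, then $x\in U$, since otherwise $t=0$ and $z=x$. The equality $S=0$ and (F2) now show that both $\zeta$ and $\zeta'$ satisfy the condition of Lemma 4.1 for $(x,t')$. Hence $\zeta=\zeta'$.

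Finally, let $z\in U$. The choice $x=z$, $t=0$, $\tau=0$, $\mu=1$, $m=0$, $\zeta=u(z)$ is a frame. For an arbitrary frame over $z$, apply (4.1) to $(x',t')=(z,0)$. Using (F4), we obtain
$$\tau\le\mu\sum_jt_j\langle u(x),w_j\rangle+\langle m,z-x\rangle.$$
Both terms on the right are nonpositive. Thus $\tau=0$ and $\langle m,z-x\rangle=0$.

If $m=0$, then $\zeta=u(z)$ by Lemma 4.2(4). Otherwise $z=x\in\partial C$. Pairing $\sum_jt_jw_j=0$ with $u(x)$ gives $t=0$, and Lemma 4.1 gives $\zeta=u(z)$. ∎

**Lemma 4.5.** *Suppose that $\Omega\ne\emptyset$. Then $\Omega$ is a body with a unique outer unit normal at each boundary point, and every frame satisfies*
$$\langle\zeta,p'-z\rangle\le0\qquad\forall p'\in\Omega.\tag{4.4}$$
*Moreover, $\Omega\cap C=\{x_*\}$, and the outer normal to $\Omega$ at $x_*$ is $u(x_*)$.*

*Proof.* The set $\Omega$ is compact and convex. Since $x_*\in\partial C$, we have $\theta_j(x_*)\chi_j(x_*)=\chi_j(x_*)$, so its points have the form $p(x_*,t')$ with $(x_*,t')$ admissible. An outer unit normal at such a point satisfies the condition of Lemma 4.1 and is therefore unique. In particular, $\Omega$ lies in no hyperplane.

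Apply (4.1) to $(x_*,t')$. By Step 4 and quasimonotonicity, $\langle\xi,x_*-x\rangle\le0$. This proves (4.4) when the sum of the $\delta_j$ is empty. Otherwise, let $i$ be its first index. Then $x_*\in B(c_i,r_i)$ and $|x-x_*|\ge r_i$, so (2.2) gives
$$\langle u(x_*),x-x_*\rangle\ge2\rho_i>\eta_i.$$
Lemma 4.3(2) and (3.2) now give (4.4).

The last assertions follow by applying (4.4) to the frame over $x_*$ and using Step 4. ∎

**Lemma 4.6.** *There is a frame over every $z\notin Z\cup\Omega$, and its direction depends continuously on $z$.*

*Proof.* We first prove a compactness property. Consider data satisfying (F1)–(F3) over points $z_k\to z\notin Z\cup\Omega$, with $\tau_k\mu_k\to0$. We claim that a subsequence converges to a frame over $z$.

By Lemma 4.2(1), we may assume that $x_k,\tau_k,\zeta_k,\xi_k$ and each coordinate of $t^k$ converge. Since $\sum\delta_j<\infty$, admissibility, (F1), (F2) and the supergradient inequality pass to the limit.

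If $\tau>0$, then $\mu_k\to0$ and $\xi\in N_C(x)$, which proves the claim. If $\tau=0$, then $x\in U$, since otherwise $z=x\in Z$. If $(\mu_k)$ were unbounded, dividing $\xi_k=\mu_ku(x_k)+m_k$ by $\mu_k$ would give $-u(x)\in N_C(x)$. Then $x=x_*$ and $z\in\Omega$, which is excluded. So $\mu_k$ and $m_k$ converge along a subsequence, and the claim follows.

For existence, by Lemma 4.4 it suffices to consider $z\notin C\cup\Omega$. The set
$$P=\{(y,\sigma):y\in C,\ 0\le\sigma_j\le\chi_j(y)\ \forall j\}$$
is convex and compact in the product topology. For $M>0$ and $x\in C$, minimize over $P$ the convex function
$$\langle Ax,y\rangle+\frac M2\Big|z-y-\sum_j\theta_j(x)\sigma_jw_j\Big|^2.$$
It is jointly continuous in $(x,y,\sigma)$. Apply Lemma 2.2 to the map sending $x$ to the set of $y$-components of minimizers. We obtain $x$ for which some pair $(x,\sigma)$ is a minimizer.

Put $t_j=\theta_j(x)\sigma_j$ and $R=z-p(x,t)$. The first-order condition says that $(x,\sigma)$ maximizes over $P$ the linear function
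$$(y,\sigma')\longmapsto M\Big\langle R,\ y+\sum_j\theta_j(x)\sigma'_jw_j\Big\rangle-\langle Ax,y\rangle.$$
If $R=0$, then $x$ solves the VIP and $z\in Z\cup\Omega$, a contradiction. We may therefore put
$$\tau=|R|,\qquad\zeta=R/\tau,\qquad\mu=|Ax|/(M\tau).$$
Maximization in $\sigma'$ gives (F2), and shows that $x$ maximizes $\Phi-\mu\langle u(x),\cdot\rangle$ over $C$. Since $\Phi$ is finite and concave, this gives (F3). Finally, $\tau\mu=|Ax|/M$. Let $M\to\infty$ and apply the compactness property.

Continuity follows from the same property and the uniqueness in Lemma 4.4. ∎

We can now prove the first extension theorem.

**Theorem 4.1.** *Under Assumption A, the operator $A$ has a bounded, uniformly continuous, quasimonotone extension $\widetilde A:\mathbb R^N\to\mathbb R^N$ with at most one zero outside $C$. If $A$ is pseudomonotone on $C$, then $\widetilde A$ is pseudomonotone on $\mathbb R^N$.*

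*Proof.* For $z\notin Z\cup\Omega$, let $F(z)$ be the direction of a frame over $z$.

If $\Omega\ne\emptyset$, choose $z_0\in\operatorname{int}\Omega$. By Lemma 4.5, the gauge of $\Omega$ centered at $z_0$ is continuously differentiable away from $z_0$. On $\Omega\setminus\{z_0\}$, let $F$ be its normalized gradient. If $z_k\notin\Omega$ and $z_k\to z\in\partial\Omega$, then (4.4) shows that every cluster point of $F(z_k)$ is the outer unit normal at $z$.

Thus $F$ is continuous outside $Z\cup\{z_0\}$, and $F=u$ on $U$. It is also quasimonotone. For two points outside $\Omega$, use (4.2). If exactly one point lies in $\Omega$, use (4.4). For two points in $\Omega$, use convexity of the gauge.

Let $P_C$ be the metric projection and $d(z)=\operatorname{dist}(z,C)$. Put
$$\alpha(z)=\big(|AP_Cz|+d(z)\big)e^{-d(z)}\,\frac{|z-z_0|}{|z-z_0|+d(z)},$$
omitting the last factor, and all mention of $z_0$, if $\Omega=\emptyset$. This function is continuous, equals $|A|$ on $C$, and vanishes exactly on $Z\cup\{z_0\}$. Set $\widetilde A=\alpha F$ where $\alpha>0$, and $\widetilde A=0$ elsewhere. Then $\widetilde A$ is a continuous quasimonotone extension of $A$. It tends to zero at infinity, so it is bounded and uniformly continuous.

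Now let $A$ be pseudomonotone, and suppose that $\langle\widetilde Ay,z-y\rangle\ge0$. We must show that $\langle\widetilde Az,z-y\rangle\ge0$.

If $\widetilde Ay\ne0$, apply quasimonotonicity to $y$ and $z+\epsilon\widetilde Ay$, and let $\epsilon\downarrow0$. If $y=z_0$, use (4.4) or convexity of the gauge.

If $y\in Z$, pseudomonotonicity gives $\langle u(x),y-x\rangle\le0$ for all $x\in C$. Hence $\Omega=\emptyset$ by Step 4. For $z\notin Z$, apply (4.1) to a frame over $z$ and the pair $(y,0)$. This gives $\langle F(z),y-z\rangle\le\langle\xi,y-x\rangle\le0$. For $z\in Z$ there is nothing to prove. ∎

**Theorem 4.2.** *Under Assumption B, there are $K,d_0>0$ such that (3.3) defines a bounded, uniformly continuous, quasimonotone extension of $A$ to $E$. If $E$ is a Hilbert space, this extension is $1/2$-Hölder.*

*Proof.* The map $z\mapsto x$ in (3.3) is Lipschitz. The regularity assertions therefore follow from the formula and the properties of $J$.

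Put $u=A/\|A\|$, with $u=0$ at the zeros of $A$. By (B2), there are $L\ge1$ and $0<r_0\le\min\{1/L,1/4\}$ such that $u$ has norm one and is $L$-Lipschitz on $\{1-2r_0\le\|y\|\le1\}$. Take $K=82L/\kappa$ and $d_0\le K^{-2}$. We will decrease $d_0$ below.

It suffices to show that
$$Fz=u(x)+m,\qquad m=K\sqrt d\,Jx,$$
is quasimonotone on $\{d\le d_0\}$. Note that $\|F\|\le2$ there. Suppose that
$$\langle z'-z,Fz\rangle>0>\langle z'-z,Fz'\rangle.\tag{4.5}$$
By symmetry we may assume that $d\ge d'$. Then $d>0$, since $u$ is quasimonotone on $C$. Put $v=x'-x$ and $w=d'x'-dx$. Thus
$$z'-z=v+w,\qquad\|w\|\le(d-d')+d'\|v\|,\qquad\|w\|\le2d.$$
By (2.3), $\langle v,m\rangle\le-82L\sqrt d\,\|v\|^2$ and $\langle v,m'\rangle\ge0$. Hence (4.5) implies
$$\langle v,u(x)\rangle>82L\sqrt d\,\|v\|^2-2\|w\|,\qquad\langle v,u(x')\rangle<2\|w\|.\tag{4.6}$$

**CASE 1: $\|v\|\le r_0$.** Lemma 2.3, (4.6) and the Lipschitz bound give
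$$\langle v+w,u(x')-u(x)\rangle\ge-41L\|v\|\,\|w\|.$$
Also,
$$\langle w,m'-m\rangle\ge K(d-d')(\sqrt d-\sqrt{d'})\ge\frac{K(d-d')^2}{2\sqrt d}.$$
Therefore
$$\langle z'-z,Fz'-Fz\rangle\ge82L\sqrt d\,\|v\|^2+\frac{K(d-d')^2}{2\sqrt d}-41L\|v\|(d-d')-41Ld\|v\|^2.$$
Half of the first term absorbs the last term, since $d\le1$. The other half and the second term absorb the third, by the arithmetic–geometric mean inequality and $K\ge82L$. So the right side is nonnegative, contradicting (4.5).

**CASE 2: $\|v\|>r_0$.** Put $\eta=41Lr_0^2\sqrt d$ and $a=\eta/(8L)$. For sufficiently small $d_0$, we have $a\le r_0$, and (4.6) gives $\langle v,u(x)\rangle\ge\eta$. Every $y\in C$ with $\|y-x\|\le2a$ then satisfies
$$\langle x'-y,u(y)\rangle\ge\eta-6La>0.$$
Hence $\langle x'-y,u(x')\rangle\ge0$ for these $y$.

If $u(x')=0$, then $d'=0$ and $Fz'=0$, contradicting (4.5). Otherwise, choose a unit vector $e$ with $\langle e,u(x')\rangle=1$, and take
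$$y=x+a\big(v/2+\rho(r_0)e\big).$$
By (2.1), $y\in C$ and $\|y-x\|\le2a$. We obtain $\langle v,u(x')\rangle\ge a\rho(r_0)$. This is a fixed positive multiple of $\sqrt d$, whereas (4.6) bounds the left side by $4d$. For sufficiently small $d_0$, this is a contradiction. ∎

## 5. EXAMPLES

The first example shows that strict convexity is necessary.

**Example 5.1.** Let $C\subset\mathbb R^N$ be a body whose boundary contains a segment $[x_0,x_1]$. Choose affine functions $h$ and $s$ such that $h$ is nonconstant, $h\ge0$ on $C$, and
$$h(x_0)=h(x_1)=s(x_0)=0,\qquad s(x_1)=1.$$
Their gradients are linearly independent. For an integer $k\ge2$, put $\nu=k/(k+1)$ and
$$b(s,h)=(1-s)_+^k+(k+1)h^\nu,\qquad Ax=b(s(x),h(x))\nabla s-\nabla h.$$
This operator is $\nu$-Hölder on $C$ and has no zeros.

Write $Y=(1-s)_+$. For $h>0$,
$$b_s+bb_h=-kY^{k-1}+kh^{\nu-1}\big(Y^k+(k+1)h^\nu\big)>0,$$
because $Y^k+(k+1)h^\nu>Y^{k-1}h^{\nu/k}$ and $\nu-1+\nu/k=0$.

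Along a segment in $\operatorname{int}C$ with direction $v$, the function $\langle A,v\rangle$ is constant if $\langle\nabla s,v\rangle=0$. Otherwise, its derivative at each zero is $\langle\nabla s,v\rangle^2(b_s+bb_h)>0$. It therefore never passes from positive to negative values. Thus $A$ is quasimonotone on $\operatorname{int}C$, and hence on $C$ by continuity.

Suppose that $\widetilde A$ is a continuous quasimonotone extension to a neighborhood of $C$. For $x_\epsilon=x_0-\epsilon\nabla h$, we have $\langle Ax_1,x_\epsilon-x_1\rangle=\epsilon|\nabla h|^2>0$. Hence $\langle\widetilde Ax_\epsilon,x_\epsilon-x_1\rangle\ge0$. Letting $\epsilon\downarrow0$ contradicts $\langle Ax_0,x_0-x_1\rangle=-1$.

Together with Theorem 4.1, this proves the following characterization.

**Corollary 5.1.** *Let $C\subset\mathbb R^N$ be a body and let $0<\nu<1$. The following are equivalent.*

1. *$C$ is strictly convex.*
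2. *Every continuous quasimonotone operator on $C$ has a uniformly continuous quasimonotone extension to $\mathbb R^N$.*
3. *Every $\nu$-Hölder quasimonotone operator on $C$ without zeros has a continuous quasimonotone extension to some neighborhood of $C$.*

The second example concerns Lipschitz operators.

**Example 5.2.** Let $e_1,e_2,e_3$ be orthonormal vectors in a Hilbert space, with corresponding coordinates $s,h,t$. On the half-space $h\ge0$, define
$$G(s,h)=\big(\max\{-h,\min\{s,h\}\},\ -(|s|-h)_+\big),\qquad A=G_1e_1+G_2e_2+e_3.$$
The map $G$ is continuous and piecewise linear. The symmetric part of its derivative is $\operatorname{diag}(1,0)$ for $|s|<h$ and $\operatorname{diag}(0,1)$ for $|s|>h$. Thus $A$ is Lipschitz and monotone, and $\|A\|\ge1$.

Let $C\ni0$ be a closed convex subset of this half-space. Suppose that $A|_C$ has a continuous quasimonotone extension $\widetilde A$ to a neighborhood of $C$. For small $\delta>0$, put $z=-\delta e_2$ and
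$$b_i=\frac{\langle\widetilde Az,e_i\rangle}{\langle\widetilde Az,e_3\rangle},\qquad i=1,2.$$
Since $A0=e_3$, the denominator is positive and $b_i\to0$ as $\delta\to0$.

For $0\le h\le r$, the points
$$x_\pm=\pm re_1+he_2-\big(\pm b_1r+b_2(h+\delta)\big)e_3$$
satisfy $\langle\widetilde Az,x_\pm-z\rangle=0$. Suppose that $x_\pm+\epsilon e_3\in C$ for all small $\epsilon>0$. Quasimonotonicity then gives $\langle Ax_\pm,x_\pm-z\rangle\ge0$ in the limit $\epsilon\downarrow0$. Adding the two inequalities and using $G(\pm r,h)=(\pm h,h-r)$ gives
$$2hr+2(h+\delta)(h-r-b_2)\ge0,\qquad\text{that is,}\qquad b_2\le h-\frac{r\delta}{h+\delta}.\tag{5.1}$$

*Balls.* Take $C=\bar B(e_2,1)$, $h=2r^2$ and $\delta=r^2$. For small $r$, the points $x_\pm$ are interior to $C$, since their $e_3$-coordinates are $o(r)$. Then (5.1) gives $b_2\le2\delta-\sqrt\delta/3$. So no quasimonotone extension is Hölder near $0$ with exponent greater than $1/2$. The exponent in Theorem 4.2 is therefore optimal in every Hilbert space of dimension at least three.

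*Flat faces.* Suppose that the boundary of a body $C\subset\mathbb R^N$ contains a two-dimensional disc. After an affine change of variables, $C\subset\{h\ge0\}$ and $C$ contains the square $\{se_1+te_3:|s|,|t|\le1\}$. Taking $h=0$ and $r=1/2$ in (5.1) gives $b_2\le-1/2$ for all small $\delta$, a contradiction. Hence no continuous quasimonotone extension exists. This applies to every full-dimensional polytope in $\mathbb R^N$ with $N\ge3$, including the cubes used as feasible sets in [4, Example 5.3].

## 6. CONCLUSION

On strictly convex bodies in finite dimensions, requiring uniform continuity and quasimonotonicity on the whole space excludes no continuous quasimonotone VIP. On every other body it excludes some. Non-Lipschitz operators also arise from Lipschitz data: on a Hilbert ball of dimension at least three, extension can force the Hölder exponent down to $1/2$.

The construction in Theorem 4.1 uses compactness and gives no explicit modulus of continuity. We do not know whether every uniformly continuous quasimonotone operator on an infinite-dimensional Hilbert ball has a uniformly continuous quasimonotone extension.
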